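# Exact Outlier-Robust Change-Point Detection in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact algorithm for fitting a piecewise constant signal to $n$ observations under a nonconvex loss. It applies to piecewise polynomial losses with boundedly many pieces of bounded degree, including the truncated quadratic loss and Tukey's biweight. On every input, its expected running time is $n^{1+o(1)}$ with an $\ell_0$ penalty on the jumps, and $(k+1)n^{1+o(1)}$ with at most $k$ jumps. For the penalized problem with the truncated quadratic loss, the previous worst-case bound was $O(n^3)$. The algorithm combines a safe screening rule with a new bound of $n\,2^{(\log n)^{1/2+o(1)}}$ on the number of pieces of the dynamic programming value function. We also show that the exponent $1/2$ in this bound is optimal.

## 1. Introduction

Change-point detection is commonly posed as empirical risk minimization with a penalty or a constraint on the number of jumps:

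$$\min_{x\in\Theta^n}\ \sum_{i=1}^n \ell_i(x_i)+\mu\|Dx\|_0,\ \text{ and}\tag{PEN}$$

$$\min_{x\in\Theta^n}\ \sum_{i=1}^n \ell_i(x_i)\ \text{ s.t. }\ \|Dx\|_0\le k.\tag{CON}$$

Here $\Theta\subset\mathbb R$ is a compact interval, $(Dx)_i=x_{i+1}-x_i$, and $\mu\ge0$. Typically $\ell_i(\theta)=\rho(y_i-\theta)$ for an observation $y_i$ and a loss $\rho$.

If $\rho$ is unbounded, then one sufficiently extreme observation creates spurious change points. This happens for the squared, absolute and Huber losses alike. Robustness to arbitrary outliers requires a bounded, and therefore nonconvex, loss (Fearnhead and Rigaill, 2019). The standard choice is the truncated quadratic $\rho(r)=\min\{r^2,\tau^2\}$, for which (PEN) selects outliers and change points jointly:

$$\min_{x,o}\ \|y-x-o\|_2^2+\tau^2\|o\|_0+\mu\|Dx\|_0 .$$

Fearnhead and Rigaill call this loss the biweight. We reserve that name for Tukey's loss $1-\max\{0,1-r^2/\tau^2\}^3$, whose degree is six.

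The classical dynamic programs evaluate the optimal loss of all $\binom{n+1}{2}$ segments (Bellman, 1961; Auger and Lawrence, 1989; Jackson et al., 2005). They have been accelerated by inequality pruning (Killick et al., 2012), functional pruning (Johnson, 2013; Rigaill, 2015; Maidstone et al., 2017) and dual pruning (Runge et al., 2025). These methods are often fast in practice, but take quadratic time in the worst case even for the squared loss. Greedy merging achieves nearly linear time for that loss by giving up optimality (Acharya et al., 2016). Runge et al. (2025) identify exact solution in quasi-linear time as the main computational goal of the area.

Bounded losses have been much further from this goal. For convex losses, the levels $\theta$ at which an earlier candidate change point beats a later one form an interval, and this keeps the value function small (Rigaill, 2015). For the truncated quadratic loss, two candidates can exchange places a linear number of times, and fitting even one segment is a nonconvex problem. Fearnhead and Rigaill (2019) extend functional pruning to this loss and prove bounds of $O(n^2)$ on the number of stored pieces and $O(n^3)$ on the running time. We are not aware of a better published worst-case bound.

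### Contributions and outline

We solve (PEN) exactly in $n^{1+o(1)}$ expected time for piecewise polynomial losses, *with no convexity assumption and no assumption on the data*. The exponent is optimal, since the input must be read. The same method solves (CON) in $k+1$ passes. For smooth robust losses, such as the Student likelihood, it reaches inverse polynomial accuracy in time $O(n^{1+\delta})$ for every $\delta>0$.

We also determine, almost exactly, how many pieces the value function can have. The number is always $n^{1+o(1)}$, which lowers the worst-case bound for functional pruning itself from $O(n^3)$ to $n^{2+o(1)}$. For suitable piecewise quadratic losses, however, it exceeds $n$ by more than any power of $\log n$.

Section 2 sets up the recursions and the model of computation. Section 3 states and proves the upper bounds, Section 4 constructs the instances with many pieces, and Section 5 lists the remaining questions.

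## 2. Recursive & envelope formulations

Fix an integer $d\ge1$. Implied constants may depend on $d$, and logarithms are to base two.

A finite set of *knots*, including both endpoints of $\Theta$, divides $\Theta$ into *cells*: the knots themselves and the open intervals between consecutive knots. A function $g:\Theta\to\mathbb R$ is *piecewise polynomial* if, for some set of knots, it agrees on each cell with a polynomial of degree at most $d$. An interior knot is redundant if one polynomial describes $g$ in a neighborhood of it. We always remove redundant knots, and call the number of remaining knots the *size* $|g|$. Note that $|g+h|\le|g|+|h|$.

The losses in (PEN) and (CON) are piecewise polynomial and lower semicontinuous, so the minima are attained. Their total size is $N=\sum_i|\ell_i|$. We have $N=O(n)$ for the truncated quadratic, Tukey, Hampel, ramp and zero–one losses, as well as for the squared, quantile and Huber losses.

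We use the real RAM model customary for lower envelopes (Sharir and Agarwal, 1995). Arithmetic, comparisons, and finding the real roots of a polynomial of degree at most $d$ have unit cost. For $d=2$, only square roots are needed, as in functional pruning. By merging sorted lists of knots, $g+h$ and $\min\{g,h\}$ are computed in $O(|g|+|h|)$ time.

Let $L_{s,t}=\sum_{s<i\le t}\ell_i$. Let $f_t$ be the optimal value of (PEN) for the first $t$ observations, and let the *value function* $Q_t(\theta)$ be the optimal value subject to $x_t=\theta$. Conditioning on the last jump gives

$$Q_t=\min_{0\le s<t}\{w_s+L_{s,t}\},\qquad f_t=\min_{\theta\in\Theta}Q_t(\theta),\tag{1}$$

where $w_0=0$ and $w_s=f_s+\mu$ for $s\ge1$.

For (CON), let $f_t^j$ be the optimal loss on the first $t$ observations with at most $j$ jumps. Then $f^0_t=\min_\theta L_{0,t}(\theta)$. For $j\ge1$, the values $f_t^j$ are given by (1) with $w_0=0$ and $w_s=f_s^{j-1}$.

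An *envelope* of a sequence $\ell_1,\dots,\ell_m$ of piecewise polynomial functions is a function

$$E=\min_{1\le t\le m}\{v_t+\ell_1+\dots+\ell_t\},\qquad v_1,\dots,v_m\in\mathbb R.\tag{2}$$

Semicontinuity is not required in this definition. The value function $Q_t$ is an envelope of the reversed sequence $\ell_t,\dots,\ell_1$.

Let $\gamma(n)$ be the supremum of $|E|/\sum_i|\ell_i|$ over all envelopes of all sequences of at most $n$ functions. Then $\gamma$ is nondecreasing and $\gamma(1)=1$.

## 3. Almost linear algorithms for (PEN) & (CON)

Our main result is the following.

**Proposition 1** (Exact solution). *There is a randomized algorithm that always returns an optimal solution of (PEN) and runs in expected time $O(N\gamma(n)\log^4N)$ on every input. Problem (CON) is solved within $k+1$ times this bound. If $N=O(n)$, the two bounds are $n^{1+o(1)}$ and $(k+1)n^{1+o(1)}$.*

It rests on a combinatorial bound and a screening procedure. Below, $\log^*$ denotes the iterated logarithm.

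**Proposition 2** (Size of envelopes). *As $n\to\infty$,*

$$\gamma(n)\le 2^{O\left(\sqrt{\log n\,\cdot\,\log\log^* n}\right)}=n^{o(1)}.$$

**Proposition 3** (Prefix minima by safe screening). *Let $G,\ell_1,\dots,\ell_m$ be piecewise polynomial, and let $Z=|G|+\gamma(m)\sum_i|\ell_i|$. The $m$ values*

$$g_t=\inf_{\theta\in\Theta}\{G(\theta)+L_{0,t}(\theta)\},\qquad t=1,\dots,m,$$

*can be computed exactly in expected time $O(Z\log^3Z)$. A minimizer is also returned for each $t$ such that $G+L_{0,t}$ is lower semicontinuous.*

In §3.1 we deduce Proposition 1 and some consequences. Propositions 2 and 3 are derived in §3.2.

### 3.1. Computational cost

**Building envelopes.** To compute (2), form a balanced binary tree whose nodes are integer intervals $(a,b]\subseteq(0,m]$. At each node store $L_{a,b}$ and

$$E_{a,b}=\min_{a<t\le b}\{v_t+L_{a,t}\}.$$

If the children of the node are $(a,c]$ and $(c,b]$, then

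$$L_{a,b}=L_{a,c}+L_{c,b},\qquad E_{a,b}=\min\{E_{a,c},\,L_{a,c}+E_{c,b}\}.\tag{3}$$

Each $E_{a,b}$ is an envelope of $\ell_{a+1},\dots,\ell_b$. Hence each level of this *envelope tree* has total size $O(\gamma(m)\sum_i|\ell_i|)$ and is built within the same time bound. Given $\theta$, an index attaining the minimum in (2) is found by descending the tree according to (3), with $O(1)$ binary searches per level.

**Solving the recursion.** In (1), the weight $w_s$ becomes known only after $f_s$. We remove this dependence by the standard divide-and-conquer reduction for least-weight subsequences (see Künnemann et al., 2017).

*Proof of Proposition 1.* Keep tentative values $\bar f_t$, initially $+\infty$. The procedure $\mathrm{Solve}(a,b)$ is called when $w_a$ is known and, for each $t\in(a,b]$, the value $\bar f_t$ accounts for all candidates $s<a$ in (1). It determines $f_t$ and $w_t$ for all $t\in(a,b]$.

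If $b=a+1$, it sets $f_b=\min\{\bar f_b,\,w_a+\min_\theta\ell_b(\theta)\}$ and computes $w_b$. Otherwise, it sets $c=\lfloor(a+b)/2\rfloor$ and performs four steps.

1. Call $\mathrm{Solve}(a,c)$.
2. Build the envelope tree of $G=\min_{a\le s<c}\{w_s+L_{s,c}\}$, which is an envelope of $\ell_c,\dots,\ell_{a+1}$.
3. Apply Proposition 3 to $G,\ell_{c+1},\dots,\ell_b$. For each $t\in(c,b]$ this yields
$$\min_\theta\{G(\theta)+L_{c,t}(\theta)\}=\min_{a\le s<c}\Big\{w_s+\min_\theta L_{s,t}(\theta)\Big\}.$$
Replace $\bar f_t$ by this value if it is smaller.
4. Call $\mathrm{Solve}(c,b)$.

Steps 1 and 3 establish the precondition of step 4. By induction, $\mathrm{Solve}(0,n)$ computes every $f_t$.

With each update we record the minimizer $\theta$ and the candidate $s$ responsible for it. In step 3, this $s$ is found by descending the tree of $G$ at $\theta$. Following the records backward from $t=n$ gives an optimal $x$.

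Let $N_{a,b}=\sum_{a<i\le b}|\ell_i|$. In step 3 we have $Z\le\gamma(n)N_{a,b}$, and $\log Z=O(\log N)$ by Proposition 2. Steps 2 and 3, including the records, therefore take expected time $O(N_{a,b}\gamma(n)\log^3N)$. At each of the $O(\log n)$ recursion levels, the numbers $N_{a,b}$ sum to at most $N$. This proves the bound for (PEN).

For (CON), obtain all $f_t^0$ from Proposition 3 with $G=0$, and then run the procedure once for each $j=1,\dots,k$. ∎

**Functional pruning.** The algorithm of Fearnhead and Rigaill (2019) computes

$$Q_t=\min\{Q_{t-1},\,f_{t-1}+\mu\}+\ell_t$$

explicitly. Suppose $N=O(n)$ and redundant knots are removed. Proposition 2 then shows that it stores $n^{1+o(1)}$ pieces and takes $n^{2+o(1)}$ time.

The exponent two cannot be lowered for that algorithm. There are least-squares instances on which no candidate is pruned (Runge et al., 2025, Proposition 2), and truncation has no effect once $\tau$ is large enough.

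**Smooth losses.** Suppose that $\ell_i(\theta)=\rho(y_i-\theta)$ with $y_i\in\Theta$, and that

$$|\rho^{(j)}(r)|\le C_j(1+|r|)^{-j}\qquad\text{for all } j\ge1.$$

Examples are the Student loss $\ln(1+r^2)$ and the Welsch loss $1-e^{-r^2}$. Assume that $\rho$ and its derivatives can be evaluated at unit cost. Let $R$ be the length of $\Theta$, let $\varepsilon\in(0,1)$, and set

$$\eta=\min\big\{1,\ (\varepsilon/(2nC_{d+1}))^{1/(d+1)}\big\}.$$

Place knots at $r=\pm((1+\eta)^i-1)$ for $i\ge0$. Between consecutive knots, replace $\rho$ by its Taylor polynomial of degree $d$ at the knot nearer to zero. At each knot, use the smaller one-sided limit.

The error is at most $C_{d+1}\eta^{d+1}\le\varepsilon/(2n)$ per observation. An exact solution of the new problem is therefore within $\varepsilon$ of optimal for the original one. The new losses have total size $N=O(n\eta^{-1}\log(2+R))$. Thus, if $R$ and $1/\varepsilon$ are polynomially bounded in $n$, then for every $\delta>0$ a large enough constant $d$ solves (PEN) to additive error $\varepsilon$ in expected time $O(n^{1+\delta})$.

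### 3.2. Derivation of the size bound and the screening rule

#### 3.2.1. Derivation of Proposition 2

We use the following theorem on Davenport–Schinzel sequences (Szemerédi, 1974). Fix $q$. If a sequence over $r$ symbols has no two equal adjacent terms and no alternating subsequence $A,B,A,B,\dots$ of length $q$ with $A\ne B$, then its length is $O(r(1+\log^*r))$.

It implies that, for piecewise polynomial functions $h_1,\dots,h_r$,

$$\big|\min\{h_1,\dots,h_r\}\big|\le C(1+\log^*r)\sum_{j=1}^r|h_j|,\tag{4}$$

where $C\ge2$ depends only on $d$. Bounds of this type are known (Sharir and Agarwal, 1995; Har-Peled, 1999). We include the argument to cover ties and discontinuities.

Let $S=\sum_j|h_j|\ge2r$. Sort all $S$ knots with multiplicity, and mark every $r$-th one and both endpoints of $\Theta$. The marks cut $\Theta$ into at most $2S/r$ open slabs, each containing fewer than $r$ knots, counted with multiplicity. Apart from their values at knots, the functions $h_j$ therefore consist of fewer than $2r$ polynomial arcs within a slab. Each arc is defined on an open interval.

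Fix a slab and an ordering of its arcs. Ignore the finitely many points that are knots, or roots of a nonzero difference of two of these polynomials. Label every other point by the first arc attaining the minimum there. Read the labels from left to right, merging repetitions.

Suppose two arcs alternate as labels at $d+4$ points. Each of the middle $d+2$ points lies in the domain of its own label and between two points in the domain of the other, so it lies in both domains. The two polynomials are distinct, since otherwise the later arc would never be chosen on the common domain. Their difference thus alternates strictly in sign at $d+2$ points, which is impossible in degree at most $d$.

By Szemerédi's theorem, the label changes $O(r(1+\log^*r))$ times in the slab. Every knot of the minimum is a knot of some $h_j$ or a point where the label changes. Summing over the slabs proves (4).

Applied directly to (2), inequality (4) gives only a roughly quadratic bound, because one knot can occur in almost all the partial sums. Applied along the binary tree (3), it loses a constant factor at each of $\log n$ levels. We use a tree of large degree, which has few levels and repeats each knot a limited number of times.

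*Proof of Proposition 2.* Fix $n\ge2$ and an integer $r\ge2$. Let $\kappa=C(1+\log^*n)$ and $\gamma_h=\gamma(\min\{n,r^h\})$, so that $\gamma_0=1$.

Let $h\ge1$, and consider an envelope $E$ of at most $\min\{n,r^h\}$ functions of total size $N$. Split the sequence into at most $r$ nonempty consecutive groups, each with at most $r^{h-1}$ functions. Let group $j$ be $(a_j,a_{j+1}]$, with total size $N_j$. Then

$$E=\min_j\{L_{0,a_j}+E_{a_j,a_{j+1}}\},\qquad |L_{0,a_j}+E_{a_j,a_{j+1}}|\le N+\gamma_{h-1}N_j .$$

There are at most $n$ groups, so (4) gives $|E|\le\kappa(r+\gamma_{h-1})N$. Hence $\gamma_h\le\kappa(r+\gamma_{h-1})$. Since $\kappa\ge2$,

$$\gamma_h+2r\le\kappa(\gamma_{h-1}+2r),\qquad\text{and so}\qquad\gamma_h\le3r\kappa^h.$$

Choose $\log r=\lceil\sqrt{\log n\log\kappa}\,\rceil$ and $h=\lceil\log n/\log r\rceil$. Then $\gamma_h=\gamma(n)$, and

$$\log\gamma(n)\le2\sqrt{\log n\log\kappa}+\log\kappa+3 .$$

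As $\log\kappa=O(\log\log^*n)$, the claim follows. ∎

#### 3.2.2. Derivation of Proposition 3

Let $\mathcal C$ be the set of cells determined by all the knots of $G,\ell_1,\dots,\ell_m$ together. It has at most $2Z$ elements and is found by sorting. On each $I\in\mathcal C$, every function $G+L_{0,t}$ is a single polynomial. Define

$$M(t,I)=\inf_{\theta\in I}\{G(\theta)+L_{0,t}(\theta)\},$$

so that $g_t=\min_{I\in\mathcal C}M(t,I)$. We cannot afford to examine all pairs $(t,I)$.

Safe screening discards a choice when a dual bound shows that it cannot improve on a known solution. See El Ghaoui et al. (2010) for the lasso, and Atamtürk and Gómez (2020) for rules that compare a Fenchel dual bound with an incumbent in $\ell_0$-regression. Here we have $m$ minimization problems, and we screen a cell from many of them with one test.

Let $u_t\ge g_t$, $t=1,\dots,m$, be finite incumbent values. Call $(t,I)$ *improving* if $M(t,I)<u_t$. Build the envelope tree with $v_t=-u_t$, so that

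$$E_{a,b}(\theta)=\min_{a<t\le b}\{L_{a,t}(\theta)-u_t\}.$$

This is a conjugate of the incumbents, with $L_{a,t}(\theta)$ in place of the usual bilinear pairing. Exchanging the minimum over $t$ with the infimum over $\theta$ gives

$$\sigma_{a,b}(I):=\inf_{\theta\in I}\{G(\theta)+L_{0,a}(\theta)+E_{a,b}(\theta)\}=\min_{a<t\le b}\{M(t,I)-u_t\}.\tag{5}$$

The screening rule is to *discard $I$ for all $t\in(a,b]$ if $\sigma_{a,b}(I)\ge0$*. By (5), the rule never discards an improving pair. Moreover, whenever it does not apply, some pair $(t,I)$ with $t\in(a,b]$ is improving.

To list the improving pairs for a cell $I$, test the rule at the root. Wherever it does not apply, continue to both children. The leaves at which it does not apply are exactly the improving pairs, and (5) gives their values $M(t,I)$.

We now bound the cost of doing this for a subset of $\mathcal C$ that has $K$ improving pairs in total.

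*Number of tests.* Each cell is tested once at the root. Any other test occurs at a child of a node that lies above an improving pair for that cell. There are thus $O(Z+K\log Z)$ tests.

*Cost of one test.* During the descent, carry the polynomial that represents $G+L_{0,a}$ on $I$. It is unchanged on passing to the left child $(a,c]$. On passing to the right child, add the polynomial of $L_{a,c}$ on $I$, found by binary search.

To evaluate (5), locate $I$ among the knots of $E_{a,b}$ and scan the cells of $E_{a,b}$ that meet $I$. On each intersection, the infimum is the minimum of one polynomial over the closure. A test therefore takes $O(\log Z)$ time, plus $O(1)$ for each knot of $E_{a,b}$ in $I$.

*Total cost.* The cells are disjoint, so each knot stored in the tree is charged at most once. The tree has size $O(Z\log Z)$ and is built within the same bound. All improving pairs are thus listed in time

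$$O(Z\log Z+K\log^2Z).\tag{6}$$

It remains to find incumbents for which $K$ is small. We use random samples of doubling size, a technique of Clarkson and Shor (1989); see also Chan (1999).

*Proof of Proposition 3.* Put the cells in uniformly random order $I_1,I_2,\dots$. Set $u_t=M(t,I_1)$ for every $t$. These values are obtained in $O(Z)$ time by accumulating polynomials on $I_1$.

Proceed in rounds $j=0,1,\dots$ until all cells have been used. At the start of round $j$,

$$u_t=\min_{i\le2^j}M(t,I_i)\qquad\text{for all }t.\tag{7}$$

Holding these incumbents fixed, list all improving pairs $(t,I_i)$ with $2^j<i\le2^{j+1}$. Then lower each $u_t$ to the smallest value listed for it, if any. This restores (7) for the next round. After $O(\log Z)$ rounds we have $u_t=g_t$ for all $t$, whatever the ordering.

Fix $t$ and a position $i>2^j$. The pair $(t,I_i)$ is improving only if $M(t,I_i)$ is the strict minimum of the $2^j+1$ exchangeable values

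$$M(t,I_1),\ \dots,\ M(t,I_{2^j}),\ M(t,I_i).$$

This has probability at most $1/(2^j+1)$. A round has at most $2^j$ new positions, so $\mathbb E K\le m\le Z$. By (6), each round takes expected time $O(Z\log^2Z)$, and the total is $O(Z\log^3Z)$.

Finally, with each incumbent store a point $\theta$ that minimizes the corresponding polynomial over the closure of its cell. If $G+L_{0,t}$ is lower semicontinuous, its value at the final such point is at most $g_t$. That point is therefore a minimizer. ∎

**Remark 1.** The functions in Proposition 3 may be differences of losses. Taking $G=L_{0,h}$ and the increments $\ell_{h+t}-\ell_t$ gives the globally optimal robust location estimate in every window of length $h$. If $N=O(n)$, the total expected time is $n^{1+o(1)}$ regardless of $h$.

## 4. Worst-case instances

In this section we show that the factor $\gamma(n)$ is not an artifact of the analysis. It appears in actual value functions, already for $d=2$.

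**Proposition 4** (Value functions with many pieces). *For infinitely many $n$, there is an instance of (PEN) with continuous losses, each consisting of at most four quadratic pieces, such that*

$$|Q_n|\ge n\,2^{\sqrt{2\log n}-O(\log\log n)}.$$

Together, Propositions 2 and 4 give $\gamma(n)=2^{(\log n)^{1/2+o(1)}}$ along these values of $n$, for every fixed $d\ge2$. We first construct a large envelope, and then realize it as a value function.

### 4.1. A large envelope

A *sawtooth of order $P$* is a continuous function $\psi:[0,1]\to[0,1]$ whose domain splits into $P$ intervals, each mapped affinely onto $[0,1]$. Orders multiply under composition, a fact familiar from depth separations for neural networks (Telgarsky, 2016).

For an integer $r\ge1$, let $B=r(r+1)$ and

$$\phi_r(u)=\min_{1\le j\le r}\frac{|Bu-j^2|}{j},\qquad u\in[0,1].$$

The $j$-th term is at most one exactly when $Bu\in[j(j-1),j(j+1)]$, and these intervals tile $[0,B]$. On its own interval, the term falls linearly from one to zero and then rises linearly back to one. Thus $\phi_r$ is a sawtooth of order $2r$.

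The slack in Fenchel's inequality $p^2/z+z\ge2p$ for the perspective function is $(p-z)^2/z$. Taking $p=B\psi$ and $z=j^2$, we obtain

$$(\phi_r\circ\psi)^2=\min_{1\le j\le r}\Big\{\frac{B^2}{j^2}\psi^2+j^2\Big\}-2B\psi.\tag{8}$$

The term $-2B\psi$ does not depend on $j$, so its knots can be shared by all $r$ copies of $\psi^2$.

Call a continuous piecewise quadratic function on $[0,1]$ *simple* if it has at most one interior knot. A *chain of length $m$ for $\psi$* is a sequence $F_0,\dots,F_m$, with a set $A\subseteq\{1,\dots,m-1\}$ of *active* indices, such that

$$F_0=F_m=0,\qquad\text{each }F_t-F_{t-1}\text{ is simple},\qquad\min_{t\in A}F_t=\psi^2.$$

Suppose a sawtooth $\psi$ of order $P$ has a chain of length $m$. We build a chain for $\phi_r\circ\psi$ in three stages.

1. Move from $0$ to $-2B\psi$ in $P$ inactive steps. This is possible because $\psi$ is the sum of an affine function and $P-1$ multiples of hinge functions.
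2. For $j=1,\dots,r$, and within each $j$ for $t=1,\dots,m$, append
$$\frac{B^2}{j^2}F_t+j^2-2B\psi,$$
which is active if $t\in A$. Since $F_0=F_m=0$, each step is a multiple of a step of the old chain plus a constant, and is therefore simple.
3. Move from $r^2-2B\psi$ back to $0$ in $P$ inactive steps.

By (8), this is a chain of length $rm+2P$ for a sawtooth of order $2rP$.

Start with $\psi_0(\theta)=\theta$ and the chain $0,\theta^2,0$, so that $P_0=1$ and $m_0=2$. At iteration $h\ge1$ take $r=2^h$. Then $P_h=2^{h+1}P_{h-1}$ and $m_h=2^hm_{h-1}+2P_{h-1}$. By induction,

$$P_h=2^{h(h+3)/2},\qquad m_h=(h+2)\,2^{h(h+1)/2}.\tag{9}$$

For $h\ge1$, the resulting sawtooth $\psi_h$ equals one at both endpoints and at $P_h/2-1$ interior points. Each of these interior points is a corner of $\psi_h^2$.

### 4.2. Realization as a value function

*Proof of Proposition 4.* Take the chain for $\psi_h$, and let $m=m_h$ and $n=m+1$. Add a large constant to every inactive $F_t$, so that

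$$\min_{0\le t<m}F_t=\psi_h^2.$$

The differences remain simple, and $F_m$ is constant.

Let $\Theta=[0,3]$. For $t=1,\dots,m$, set $\ell_{t+1}=F_{t-1}-F_t$ on $[0,1]$. Extend it continuously so that it is affine on $[1,2]$ and zero on $[2,3]$. Each such loss has at most four pieces. Set

$$\mu=\sum_{i=2}^n\max_{\theta\in\Theta}|\ell_i(\theta)|.$$

Let $\ell_1$ equal $3\mu$ on $[0,2]$ and decrease linearly to zero on $[2,3]$.

We claim that $f_s=0$ for every $s\ge1$. The constant signal at level $3$ has cost zero. A signal with a jump costs at least $\mu-\mu=0$. A constant signal costs at least $2\mu$ if its level is in $[0,2]$, and at least zero otherwise. This proves the claim, and hence $w_s=\mu$ for all $s\ge1$.

On $[0,1]$, we have $L_{0,n}\ge2\mu\ge\mu+L_{s,n}$ and $L_{s,n}=F_{s-1}-F_m$ for $1\le s\le m$. By (1),

$$Q_n=\mu-F_m+\psi_h^2\qquad\text{on }[0,1].$$

It follows from (9) that

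$$|Q_n|\ge\frac{P_h}{2}=(n-1)\frac{2^h}{2h+4}.$$

Equation (9) also gives $h=\sqrt{2\log n}-O(1)$, which completes the proof. ∎

**Remark 2.** The construction uses losses whose shapes vary with $i$. It does not exclude a smaller bound for the truncated quadratic loss in particular.

## 5. Conclusion

Penalized change-point detection with the standard bounded losses can be solved exactly in almost linear expected time on every input. Envelopes of partial sums have almost linear size, and this makes it possible to screen a range of levels from many subproblems at once.

Our bounds count real operations, and the algorithm needs all observations in advance. We leave open whether it can be made deterministic or online, and whether time $n\,\mathrm{polylog}\,n$ is attainable. By Proposition 4, an algorithm achieving that time for all piecewise quadratic losses would have to avoid writing out the value function.
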